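\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf Exact LMI Conditions for Nonnegative Polynomials
with Few Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The support of a sparse polynomial is the finite set of exponents it
may use. Sum-of-squares methods give linear matrix inequalities (LMIs)
that are sufficient for such a polynomial to be nonnegative on the
positive orthant. This paper considers when some LMI, of any size, is
also necessary. In $n\ge3$ variables, every full-dimensional support
with $t$ points has an exact LMI if and only if $t\le n+3$. The same
threshold decides whether every nonnegative polynomial on these
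supports becomes a sum of squares after a power substitution. The
proof uses a quartic with seven terms, which also yields a
six-dimensional convex semialgebraic body with no LMI representation.
In two variables exactness can fail with eight terms, and the cases of
six and seven terms are settled only in part. Typical supports behave
better. An exact LMI exists for all supports of $n+4$ points in
general position, and for all supports of at most $n+8$ points outside
a proper algebraic set.
\end{abstract}

%-------------------------------------------------------
\section{Introduction}

Nonnegativity of a polynomial can be certified by writing it as a sum
of squares (SOS). The search for this certificate is a linear matrix
inequality (LMI) problem, and many methods for optimization and
nonlinear analysis rest on this fact \cite{lasserre,parrilo}. If the
polynomial has few terms then the LMI can be reduced with the Newton
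polytope \cite{reznick78}, or further with the zero diagonal algorithm
of Seiler, Zheng and Balas \cite{szb}; see also \cite{kkw}.

These reductions also expose the conservatism of the SOS test, because
they may leave too few monomials to certify a nonnegative polynomial.
A power substitution $x_i\mapsto x_i^m$ supplies more monomials. It
removes all conservatism for polynomials derived from the
arithmetic-geometric mean inequality \cite{reznick89,powers}. Results
on circuit polynomials \cite{iliman,cs,mcw,wang} then give exact LMIs
for up to $n+3$ terms in $n$ variables; see also \cite{averkov,magron}.
Further exact cases come from varieties of minimal degree \cite{bsv}.
On the other hand, Powers and Reznick \cite{powers} showed that no
substitution works for the Horn form, which has 15 terms. Scheiderer
\cite{scheiderer} disproved the conjecture of Helton and Nie \cite{hn}
that all convex semialgebraic sets have LMI representations, with
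examples of dimension 14 and higher. Bodirsky, Kummer and Thom
\cite{bkt} proved that a support has an exact LMI precisely when one
substitution works for all its nonnegative polynomials. These results
do not say how many terms can be allowed.

This paper shows that for every $n\ge3$ the answer is $n+3$. Thus the
range covered by the arithmetic-geometric mean inequality cannot be
extended, for all supports, by any LMI method. The proof applies the
zero diagonal argument along two curves on which a polynomial reduces
to one monomial, and then compares first derivatives. A related
argument gives a support with eight points in two variables that has
no exact LMI. The counterexamples are new, while the sufficiency of
$n+3$ terms and the criterion of \cite{bkt} are prior work.

The counterexamples have exponents in special position. The second
part of the paper proves exactness for exponents in general position
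under a rank condition at the zeros. The condition holds for any
number of terms if only two coefficients may be negative. It also
holds, with no restriction on signs, for almost every support with at
most $n+8$ points. In each case a single LMI is exact for all values
of the coefficients.

%-------------------------------------------------------
\section{Sparse Nonnegative Polynomials}

A \underline{support} is a finite set $A\subset\N^n$ whose affine hull
is $\R^n$. Its number of points is denoted by $t$. Define
\begin{align*}
P(A):=\Big\{ f=\sum_{a\in A}f_ax^a \ : \ f(x)\ge0 \ \ \forall x>0\Big\}.
\end{align*}
Coefficients are allowed to vanish. For $N\subseteq A$, let $P(A,N)$
be the subcone on which $f_a\ge0$ for all $a\notin N$, so that
$P(A,A)=P(A)$. These cones are closed. They are invariant under
$f(x)\mapsto f(\rho x)$, where $\rho>0$ and the product is entrywise.
A negative coefficient cannot occur at a vertex of the Newton polytope.

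A set has an \underline{exact LMI} if it equals
$\{f:\exists v,\ M(f,v)\succeq0\}$ for an affine map $M$ into the real
symmetric matrices of some size. Such sets are also called
spectrahedral shadows.

The results below transfer from the orthant to $\R^n$. The polynomials
with support $A$ that are nonnegative on $\R^n$ form an intersection
of $2^n$ linear copies of $P(A)$. Those with support $2A$ form one
copy of $P(A)$.

A \underline{Puiseux polynomial} is a finite real combination of
monomials with nonnegative rational exponents. A polynomial $f$ is
\underline{SOS at level $m$} if $f(x_1^m,\ldots,x_n^m)$ is SOS.
Equivalently, $f=|g|^2$ for a vector $g$ of Puiseux polynomials with
exponents in $\frac1m\N^n$. The same is then true at every multiple of
$m$. Two facts hold for vectors $g$ with any rational exponents:
\begin{enumerate}
\item If $f=|g|^2$ then the exponents of $g$ lie in one half of the
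  Newton polytope of $f$ \cite{reznick78}.
\item If $g$ has one variable $s$ and $|g|^2=cs^{2\theta}$, then
  $g=s^\theta e$ for a constant vector $e$.
\end{enumerate}
Fact 2 is the simplest instance of the zero diagonal algorithm
\cite{szb}. A lowest or highest exponent other than $\theta$ has a
zero diagonal entry in the Gram matrix and is pruned.

\vspace{0.1in}
\begin{lemma}
\label{lem:limit}
Let vector functions $z_k$ converge pointwise to a vector $z$ with
linearly independent entries, and let $Q_k\succeq0$. Suppose that at
each point $f=z_k^TQ_kz_k$ for all large $k$. Then $f=z^TQz$ for some
$Q\succeq0$.
\end{lemma}
\begin{proof}
Choose points $x^j$ for which the vectors $z(x^j)$ form a basis. The
vectors $z_k(x^j)$ converge to this basis, and $Q_k$ takes the fixed
values $f(x^j)$ on them. Hence the $Q_k$ are bounded. Let $Q$ be a
limit point.
\end{proof}

%-------------------------------------------------------
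\section{Power Substitutions}

This section reviews two known results. The first is the criterion of
\cite{bkt}. A proof is included to cover sign restrictions. Its first
step follows \cite{scheiderer}.

\vspace{0.1in}
\begin{theorem}
\label{thm:bkt}
$P(A,N)$ has an exact LMI if and only if all its elements are SOS at
one common level.
\end{theorem}
\begin{proof}
($\Leftarrow$) Use the Gram matrix LMI for $f(x_1^m,\ldots,x_n^m)$
together with the sign constraints.

($\Rightarrow$) Restrict $(f,v)$ to the affine hull of the feasible
set and remove the common kernel of the feasible matrices. The LMI is
then strictly feasible. For each $x>0$, duality gives $X(x)\succeq0$
and $\lambda(x)\ge0$ such that
\begin{align*}
f(x)=\operatorname{tr}\big(X(x)M(f,v)\big)+\lambda(x)
\end{align*}
for all feasible $(f,v)$. Both can be chosen semialgebraic in $x$. Let
$W$ be the span of $\lambda^{1/2}$ and the entries of $X^{1/2}$. Every
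$f\in P(A,N)$ is a sum of squares of elements of $W$.

Fix $\omega\in\R^n$ with entries independent over $\Q$, and set
$\rho_\tau:=(\tau^{\omega_1},\ldots,\tau^{\omega_n})$. As
$\tau\downarrow0$, the sign of a polynomial at $\rho_\tau x$ is the
sign of its term minimizing $\omega^T\alpha$, whatever $x>0$ is. Thus
all the curves $\tau\mapsto\rho_\tau x$ eventually lie in the same
semialgebraic sets. The germs of semialgebraic functions along them
form the real closure of $\R(x)$ for this ordering. Its natural
valuation has value group $\Q^n$ and residue field $\R$. Consequently
$W$ is spanned by functions with zero germ and by functions
$b_1,\ldots,b_s$ such that, for every $x>0$,
\begin{align*}
z_{\tau,i}(x):=\rho_\tau^{-\beta_i}\,b_i(\rho_\tau x)\to x^{\beta_i}
\end{align*}
with distinct $\beta_i\in\Q^n$.

Let $f\in P(A,N)$. Write $f(x/\rho_\tau)$ as a sum of squares from $W$
and evaluate it at $\rho_\tau x$. For each $x$ and all small $\tau$
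this gives $f(x)=z_\tau^TQ_\tau z_\tau$ with $Q_\tau\succeq0$. By
Lemma~\ref{lem:limit}, $f$ is a sum of squares in the monomials
$x^{\beta_i}$. These do not depend on $f$, and by Fact 1 those with a
negative exponent are not used.
\end{proof}
\vspace{0.1in}

The second result combines \cite{hurwitz,iliman,mcw,wang}.

\vspace{0.1in}
\begin{theorem}
\label{thm:known}
For each $A$ there is a level at which $f\in P(A)$ is SOS whenever
(i) $f$ has at most one negative coefficient, or (ii) $f$ has $t-n-1$
negative coefficients. No $f\in P(A)$ has more than $t-n-1$ negative
coefficients.
\end{theorem}
\begin{proof}
In case (i), by \cite{mcw,wang}, $f$ is a sum of monomials with
positive coefficients and of polynomials
\begin{align}
\label{eq:agi}
\sum_i\lambda_iy_i-\prod_iy_i^{\lambda_i},\qquad y_i=d_ix^{a_i},\quad d_i>0.
\end{align}
Here the $a_i\in A$ are affinely independent and $\lambda$ gives the
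barycentric coordinates of a point of $A$. Only finitely many
$\lambda$ occur. Hurwitz \cite{hurwitz} proved that (\ref{eq:agi}) is
SOS in the $y_i^{1/m}$ if $m$ is even and $m\lambda$ is integral.

Suppose $f$ has $t'$ terms and a Newton polytope of dimension $n'$.
At most $t'-n'-1\le t-n-1$ of its terms are not vertices. This proves
the last claim. It also shows that in case (ii) the polytope is a
simplex and all other terms are negative. With the vertex terms as
homogeneous variables, $f\ge0$ becomes
\begin{align*}
c_1y^{\alpha_1}\le\sum_iy_i-\sum_{j\ge2}c_jy^{\alpha_j}\qquad\forall y>0,
\end{align*}
where $c_j>0$ and the $\alpha_j$ are probability vectors. The left
side is concave, the right side is convex, and both are homogeneous of
degree one. Hence a linear function lies between them. This splits
off a polynomial of type (i), and the step can be repeated.
\end{proof}

%-------------------------------------------------------
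\section{Term Threshold}

The threshold is based on two lemmas. The first gives a polynomial
that no substitution repairs. The second gives a family that no single
substitution repairs.

\vspace{0.1in}
\begin{lemma}
\label{lem:seven}
The polynomial with seven terms
\begin{align}
\label{eq:seven}
f=(1-x_1)^2+x_2^2+x_2x_3\,(x_1-2x_3+x_3^2)
\end{align}
is nonnegative for $x>0$ and is not SOS at any level.
\end{lemma}
\begin{proof}
The last factor equals $(1-x_3)^2-(1-x_1)$. It is nonnegative if
$x_1\ge1$ or $x_3\ge2$. In the remaining case
\begin{align*}
f\ge(1-x_1)^2+x_2^2-2x_2(1-x_1)\ge0.
\end{align*}

Suppose $f=|g|^2$ for a vector $g$ of Puiseux polynomials. By Fact 1,
\begin{align*}
g=\sum_{0\le\theta\le1}x_2^\theta\,g_\theta(x_1,x_3).
\end{align*}
The highest and lowest powers of $x_2$ give $|g_1|^2=1$ and
$|g_0|^2=(1-x_1)^2$. By Fact 1 again, $g_1$ is a constant vector $e$
and $g_0$ does not depend on $x_3$.

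Let $c\in\{0,1\}$. For both values $f(1,x_2,c)=x_2^2$, so Fact 2 gives
$g(1,x_2,c)=x_2e$. Differentiate $f=|g|^2$ with respect to $x_1$ at
the point $(1,x_2,c)$:
\begin{align*}
c\,x_2=2x_2\sum_\theta x_2^\theta\,
 e^T\frac{\partial g_\theta}{\partial x_1}(1,c).
\end{align*}
The coefficient of $x_2$ yields $2e^Tg_0'(1)=c$. The left side does
not depend on $c$, so this cannot hold for both $c=0$ and $c=1$.
\end{proof}

\vspace{0.1in}
\begin{lemma}
\label{lem:eight}
Let $A_8$ consist of the exponents of
\begin{align*}
1,\ x_1,\ x_1^2,\ x_1^3,\ x_1^4,\ x_2^2,\ x_1x_2^2,\ x_2^3.
\end{align*}
There is no level at which all elements of $P(A_8)$ are SOS.
\end{lemma}
\begin{proof}
The proof magnifies a neighborhood of $x_1=1$, an idea used in
\cite{scheiderer}. Define
\begin{align*}
\phi(v,s):=v^2(v+1)^2-vs^2+s^3.
\end{align*}
Then $\phi\ge0$ for $v\in\R$ and $s>0$. This is clear for $v\le0$, and
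for $v>0$ it follows from $vs^2\le v^3+s^3$. Hence
$\phi(k(x_1-1),x_2)\in P(A_8)$ for all $k\ge1$.

Suppose all these polynomials are SOS at one level. By Fact 1 the
squares use a fixed finite set of monomials $x_1^\beta x_2^\gamma$.
Say $\beta$ takes $r$ values. By a Vandermonde determinant, the span
of the $x_1^\beta$ has a basis
\begin{align*}
b_i(x_1)=(x_1-1)^i+O\big((x_1-1)^r\big),\qquad 0\le i<r.
\end{align*}
For each $v\in\R$, $k^ib_i(1+v/k)\to v^i$. Lemma~\ref{lem:limit} then
gives $\phi=|g|^2$, where $g$ is polynomial in $v$ and Puiseux in $s$.

The Newton polytope of $\phi$ has vertices $(2,0)$, $(4,0)$ and
$(0,3)$. Thus $g=s^{3/2}e_0+v\,w(s)+v^2e_2$ with constant $e_0,e_2$.
The coefficients of $v^4$, $v^3$, $v^2$ and $v$ give
\begin{gather*}
|e_2|^2=1,\qquad e_2^Tw=1,\\
|w|^2+2s^{3/2}e_0^Te_2=1,\qquad 2e_0^Tw=-s^{1/2}.
\end{gather*}
The first three equations imply $|w-e_2|^2=-2s^{3/2}e_0^Te_2$. By
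Fact 2, $w$ contains only the exponents $0$ and $3/4$. This
contradicts the fourth equation.
\end{proof}

\vspace{0.1in}
\begin{theorem}
\label{thm:main}
Let $n\ne2$ and $t\ge n+1$. The following are equivalent:
\begin{enumerate}
\item[(a)] $n=1$ or $t\le n+3$.
\item[(b)] $P(A)$ has an exact LMI for every support $A\subset\N^n$
  with $t$ points.
\item[(c)] For every such support, each $f\in P(A)$ is SOS at some
  level, which may depend on $f$.
\end{enumerate}
If $n=2$ then (b) holds for $t\le5$ and fails for $t\ge8$.
\end{theorem}
\begin{proof}
If $n=1$ then $f(x^2)$ is nonnegative on $\R$ and hence SOS. If
$t\le n+3$ then Theorem~\ref{thm:known} covers all of $P(A)$, for any
$n$. Theorem~\ref{thm:bkt} now gives (a)$\Rightarrow$(b) and
(b)$\Rightarrow$(c).

Let $n\ge3$ and $t\ge n+4$. The exponents in (\ref{eq:seven}), together
with those of $x_4,\ldots,x_n$, form a support with $n+4$ points.
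Enlarge it to $t$ points. Lemma~\ref{lem:seven} shows that (c) fails.
If $n=2$ and $t\ge8$, enlarge $A_8$ and apply Lemma~\ref{lem:eight}
and Theorem~\ref{thm:bkt}.
\end{proof}

\vspace{0.1in}
\underline{\emph{Example:}} Let $A_7$ be the support of
(\ref{eq:seven}). $P(A_7)$ is a closed, pointed, semialgebraic cone of
dimension seven. Its slice $\int_{[1,2]^3}f=1$ is a compact convex
body of dimension six. This body has no exact LMI, since otherwise its
conic hull would have one. Thus the Helton--Nie conjecture fails in
dimension six. Moreover, (\ref{eq:seven}) has only two negative terms.
Hence $P(A,N)$ can fail to have an exact LMI for $|N|=2$, although it
always has one for $|N|\le1$.

\vspace{0.1in}
\underline{\emph{Example:}} Consider the cubic in variables $q,r,s>0$
\begin{align*}
f={}&r^2q+2rq^2+rs(1+s)\\
&+(1+s)(2+s)^2-(6+5s)rq.
\end{align*}
For fixed $s$, $f/(rq)$ is convex in $(\log q,\log r)$. Its value and
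gradient vanish on the line $q=1+s$, $r=2+s$. Hence $f\ge0$.

Suppose $f=|g|^2$ with $g=\sum g_{\alpha\beta}(s)q^\alpha r^\beta$.
Then $g$ vanishes on the line. Analytic continuation around $s=-1$ and
$s=-2$ multiplies each term by $e^{2\pi i\alpha}$ and
$e^{2\pi i\beta}$, respectively. Therefore the sum over each class of
$(\alpha,\beta)$ modulo $\Z^2$ vanishes on the line. By Fact 1,
$0\le\beta\le1$, with equality only at $(0,0)$ and $(\frac12,1)$.
These two points are in different classes, so $\beta$ is constant on
each class. It follows that $\partial g/\partial r=0$ on the line, and
so $\partial^2f/\partial r^2=0$ there. But
$\partial^2f/\partial r^2=2q$. Thus $f$ is not SOS at any level.

This nearly decides the case of copositive forms of degree $d\ge2$ in
$k\ge3$ variables. There is no exact LMI if $d\ge4$ by
Lemma~\ref{lem:eight}, if $d=3$ and $k\ge4$ by the cubic above, or if
$d=2$ and $k\ge5$ by \cite{bkt}. The cases $d\ge6$, and $d\ge4$ with
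$k\ge4$, were already known \cite{scheiderer}. An exact LMI exists for
$d=2$ and $k\le4$ \cite{diananda}. Only ternary cubics are not covered.

%-------------------------------------------------------
\section{Exactness for Supports in General Position}

A support is in \underline{general position} if any $n+1$ of its
points are affinely independent. This section shows that such supports
can go beyond the threshold of Theorem~\ref{thm:main}. The method is
to glue local decompositions at the zeros, in the spirit of the
local-global principle in \cite{surfaces}. Here the level must also be
bounded over a whole cone of polynomials.

Let $\Delta:=\{u\in\R^t:u\ge0,\ \ell(u)=1\}$, where
$\ell(u):=\sum_au_a$. A \underline{Puiseux form} is a homogeneous
Puiseux polynomial. The next lemma uses the following theorem of
Devinatz \cite{devinatz}; see also \cite{glockner}. If $\varphi$ is
continuous on an open convex set and the kernel
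$\varphi(\frac{\alpha+\beta}{2})$ is positive semidefinite, then
$\varphi$ is the Laplace transform of a positive measure.

\vspace{0.1in}
\begin{lemma}
\label{lem:strict}
Let $\delta>0$ be rational.
\begin{enumerate}
\item[(i)] The Puiseux forms of degree $\delta$ are uniformly dense in
  the continuous functions on $\Delta$.
\item[(ii)] Let $H_k\to H$ in a finite-dimensional space of symmetric
  matrices of such forms, with $H\succ0$ on $\Delta$. Then
  $H_k=S_kS_k^T$ for all large $k$, where the $S_k$ are Puiseux
  matrices whose exponents have one common denominator.
\end{enumerate}
\end{lemma}
\begin{proof}
By rescaling the exponents, assume $\delta=1$. The exponents then also
lie in $\Delta$. If $\alpha$ is in the relative interior
$\Gamma^\circ$ of a face $\Gamma$, then $u^\alpha$ vanishes on every
face that does not contain $\Gamma$.

(i) Suppose a nonzero signed measure $\mu$ annihilates all $u^\alpha$.
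Let $\Gamma$ be a maximal face with $\mu|_{\Gamma^\circ}\ne0$. Then
$\int_{\Gamma^\circ}u^\alpha d\mu=0$ for all $\alpha\in\Gamma^\circ$.
In logarithmic coordinates this contradicts uniqueness of the Laplace
transform.

(ii) First let $p$ be a scalar form that is positive on $\Delta$. Let
$\Sigma$ be the cone of sums of squares of Puiseux forms of degree
$\frac12$. By (\ref{eq:agi}), $\ell\pm u^\alpha\in\Sigma$, so $\ell$
is an algebraic interior point of $\Sigma$. If $p\notin\Sigma$, there
is therefore a linear functional $L\ne0$ with $L\ge0$ on $\Sigma$ and
$L(p)\le0$. A contradiction follows once $L$ is shown to be a positive
measure on $\Delta$.

Set $\varphi(\alpha):=L(u^\alpha)$. Let $\Gamma$ be a face such that
$\varphi$ vanishes on the relative interior of every face strictly
containing it. Initially $\Gamma=\Delta$. The function $\varphi$ is
bounded and midpoint convex on rational points, so it extends
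continuously to $\Gamma^\circ$. By the theorem of Devinatz,
$\varphi(\alpha)=\int u^\alpha d\mu$ on $\Gamma^\circ$ for a positive
measure $\mu$ on $\Gamma^\circ$. Fatou's lemma, with $\alpha$ tending
to the vertices, shows that $\mu$ is finite.

Given $g$ of degree $\frac12$, form $g_\epsilon$ by deleting the
exponents outside $\frac12\Gamma$ and moving the others a rational
fraction $\epsilon$ toward its center. $L$ and $\mu$ agree on every
monomial of $gg_\epsilon$ and $g_\epsilon^2$. Since
$L((g-g_\epsilon)^2)\ge0$,
\begin{align*}
L(g^2)\ge\int(2gg_\epsilon-g_\epsilon^2)\,d\mu\ \to\ \int g^2d\mu.
\end{align*}
Thus $L-\mu$ is still nonnegative on $\Sigma$. The subtraction clears
$\varphi$ on $\Gamma^\circ$ and changes it only on $\Gamma$. Treating
all faces by decreasing dimension writes $L$ as a sum of positive
measures. Hence $p\in\Sigma$.

For a matrix $H\succ0$, the compact set $H(\Delta)$ lies in the
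interior of a cone generated by finitely many matrices $w_iw_i^T$. A
partition of unity gives $H=\sum p_iw_iw_i^T$ with continuous $p_i>0$.
Approximate the $p_i$ using (i). The error is a small matrix of
Puiseux forms. Express it in a fixed basis chosen among the
$w_iw_i^T$ and add it back. The $p_i$ are now positive Puiseux forms,
so $H=SS^T$. Finally, for large $k$ the $H_k$ lie in the convex hull
of finitely many matrices that are positive definite on $\Delta$. A
denominator common to these serves for all such $H_k$.
\end{proof}

\vspace{0.1in}
\begin{theorem}
\label{thm:rank}
Let $A$ be in general position and $N\subseteq A$. Assume that the
Hessian of every nonzero $f\in P(A,N)$ has rank at least $n-1$ at each
zero $x>0$ of $f$. Then $P(A,N)$ has an exact LMI.
\end{theorem}
\begin{proof}
Otherwise Theorem~\ref{thm:bkt} gives $f_k\in P(A,N)$ that is not SOS
at level $k!$. It is enough to show that a subsequence is SOS at one
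level. Subsequences are taken below without changing notation. Assume
the $f_k$ have the same nonzero terms and the same signs. If there are
at most $n+1$ terms then all are vertices, hence positive, and level 2
suffices. Otherwise shrink $A$ so that
\begin{align*}
f_k=\sum_{a\in A}\epsilon_aw_{k,a}x^a,\qquad \epsilon_a=\pm1,\quad w_{k,a}>0.
\end{align*}
The linear form $F(y):=\sum\epsilon_ay_a$ is nonnegative on
\begin{align*}
K_k:=\{(\lambda w_{k,a}x^a)_{a\in A}\ :\ \lambda>0,\ x>0\}.
\end{align*}

\emph{Step 1: The limit set.} Limits of this kind are studied in
\cite{gsz}. A circuit is a primitive integer affine dependency
$\gamma=\gamma^+-\gamma^-$ of $A$ with minimal support. On $K_k$,
$y^\gamma=w_k^\gamma$. Assume $w_k^\gamma\to\rho_\gamma\in[0,\infty]$
for every circuit. Let $X$ be the set of $y\in\Delta$ with
\begin{align}
\label{eq:binom}
y^{\gamma^+}=\rho_\gamma\,y^{\gamma^-}\quad\mbox{whenever }\rho_\gamma<\infty.
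\end{align}
If $y\in X$ and $y^{\gamma^-}>0$ then $\rho_\gamma<\infty$, since
otherwise (\ref{eq:binom}) fails for $-\gamma$.

Each $y\in X$ is a limit of points of $K_k$. To see this, fix
$\delta>0$. Consider the box with sides
$[\log y_a-\delta,\log y_a+\delta]$ if $y_a>0$, and
$(-\infty,-1/\delta]$ if $y_a=0$. Suppose the affine space $\log K_k$
misses the box. By \cite[Theorem 22.6]{rock} a circuit separates them:
$\gamma^T\zeta<\log w_k^\gamma$ for all $\zeta$ in the box. This
forces $y^{\gamma^-}>0$, so $w_k^\gamma\to y^\gamma$. But
$\log y^\gamma\in[-\infty,\infty)$ is strictly below the maximum of
$\gamma^T\zeta$ on the box. Hence the separation is impossible for
large $k$.

It follows that $f_y(x):=\sum\epsilon_ay_ax^a$ belongs to $P(A,N)$ for
each $y\in X$. In particular $F(y)=f_y(\mathbf 1)\ge0$ on $X$.

\emph{Step 2: $F$ has finitely many zeros on $X$.} Let $z$ be such a
zero. Then $f_z$ and its gradient vanish at $\mathbf 1$, so
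$(\epsilon_az_a)$ is an affine dependency. Thus $z$ has at least $n+2$
positive entries. Let $B$ index $n+1$ of them. For each $a\notin B$
take the circuit on $B\cup\{a\}$ with $\gamma_a>0$. Its equation
(\ref{eq:binom}) determines $y_a$ from $y_B>0$. Therefore the points
of $X$ near $z$ have the form $(\lambda z_ax^a)$ with $x$ near
$\mathbf 1$, and $F=\lambda f_z(x)$ there.

Suppose $\mathbf 1$ is not an isolated zero of $f_z$. Then $f_z$ and
its gradient vanish on a complex algebraic curve in
$(\mathbb C^*)^n$. Take a branch $x_i=\tau^{v_i}(c_i+o(1))$ with
$v\ne0$ and all $c_i\ne0$. The lowest order terms in
$\sum\epsilon_az_ax^a(1,a)=0$ give an affine dependency among points
of $A$ on one hyperplane. This contradicts general position. The zeros
of $F$ are therefore isolated in the compact set $X$.

\emph{Step 3: Local decompositions.} Substitute $y_a=u_a^{2d}$, where
$d$ is a multiple of all nonzero circuit entries. From now on $X$ is
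regarded, after normalization, as a subset of the simplex in $u$. For
$\rho_\gamma<\infty$ define
\begin{align*}
h_\gamma:=u^{\gamma^+}-r_\gamma u^{\gamma^-}.
\end{align*}
The degrees of these forms do not depend on $d$. They vanish on $K_k$
when the parameter $r$ equals $r_k:=((w_k^\gamma)^{1/(2d)})_\gamma$.
They define $X$ when $r=r_\infty:=\lim r_k$.

Near a zero $z$, work in the chart $u_b=1$ for one $b\in B$. Let $j$
be the vector of the $t-n-1$ forms $h_\gamma$ belonging to the
circuits on $B\cup\{a\}$. They eliminate each $u_a^{2d}$ with
$a\notin B$, so
\begin{align*}
F=\tilde F(u_B,r)+\kappa^Tj
\end{align*}
with $\tilde F$ and $\kappa$ analytic. Up to a change of coordinates
and a positive factor, $\tilde F$ is $f_k$ at $r_k$ and $f_z$ at
$r_\infty$. By the rank assumption, the Morse lemma with parameters
and Weierstrass preparation give
\begin{align*}
\tilde F=\xi_1^2+\cdots+\xi_{n-1}^2+c(s)\,\psi(s).
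\end{align*}
Here $(\xi,s)$ are local coordinates, $c>0$, and $\psi$ is a monic
polynomial equal to $s^\nu$ at $r_\infty$. All are analytic in $r$.
The number $\nu$ is finite by Step 2. It does not depend on $d$, since
$\nu-1$ is the Milnor number of $f_z$. At $r_k$ with $k$ large, $\psi$
is nonnegative near $0$ and all its roots are near $0$. Hence it is
nonnegative on $\R$, and is a sum of two squares with bounded
coefficients.

The $t-1$ functions $\omega:=(\xi,\psi,j)$ define a finite complete
intersection near $z$. Let $Z$ be the union of these schemes over all
zeros. Its length $l$ is constant for $r$ near $r_\infty$ and does not
depend on $d$. The scheme $Z^{(3)}$ defined by the cube of its ideal
also has constant length, so the coordinate rings of $Z$ and $Z^{(3)}$
form vector bundles over $r$. Now fix $d>3l+\max\deg h_\gamma$.

The homogeneous ideal $I$ of a finite scheme of length $l$ has
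Castelnuovo--Mumford regularity at most $l$. By \cite{ggp,chandler},
$I^3$ then has regularity at most $3l$. Let $V$ be a vector listing a
basis of $I$ in degree $l$. The regularity bounds give three
properties:
\begin{itemize}
\item $V$ can be chosen analytic in $r$, and it vanishes only on $Z$.
\item In each degree $\ge3l$, restriction of forms to $Z^{(3)}$ is
  surjective.
\item In these degrees the kernel of the restriction is $(V)^3$.
\end{itemize}

Near $z$ write $V=C\omega$ with $C$ analytic. For a small fixed
$\eta>0$, the matrix $E:=\mathrm{Id}-\eta\,\ell^{2d-2l}C^TC$ is
positive definite near every zero, and
\begin{align*}
F={}&\omega^TE\omega+\psi\,(c-\psi)\\
&+\eta\,\ell^{2d-2l}|V|^2+(\kappa-j)^Tj.
\end{align*}
At $r=r_k$ the first line is $|g_k|^2$ for an analytic vector $g_k$,
because $E$ and $c-\psi$ have analytic square roots. These vectors may
be assumed to converge.

Interpolate the $g_k$ on $Z^{(3)}$ by a vector $G_k$ of forms of
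degree $d$. Interpolate the multiplier of each $h_\gamma$ by a form of
degree $2d-\deg h_\gamma$. The resulting error lies in $(V_k)^3$. Thus
\begin{align}
\label{eq:global}
F\equiv|G_k|^2+V_k^TH_kV_k \quad \mbox{modulo the } h_\gamma,
\end{align}
where $H_k$ is symmetric and $H_k-\eta\,\ell^{2d-2l}\mathrm{Id}$ has
entries in $(V_k)$. All linear systems solved here have constant rank
near $r_\infty$. Hence the solutions can be chosen so that
$(G_k,V_k,H_k)\to(G,V,H)$. The limit satisfies (\ref{eq:global}) on
$X$. Moreover, $V$ vanishes exactly at the zeros of $F$ on $X$, and
$H\succ0$ at these points. If there are no zeros, take $l=0$, $G_k=0$,
$V_k=1$ and $H_k=F$.

\emph{Step 4: Gluing.} Let $U\subseteq\Delta$ be a closed neighborhood
of the zeros on which $H\succ0$. Choose a continuous
$\chi:\Delta\to[0,1]$ that is $0$ near the zeros and $1$ outside $U$.
For a vector function $q$ define
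\begin{align*}
G'&:=G-|V|^2q,\\
H'&:=H+(2G^Tq-|V|^2|q|^2)\,\mathrm{Id}.
\end{align*}
This leaves $|G|^2+V^THV$ unchanged. Take $q=\chi G/|V|^2$. Then
$H'\succeq H\succ0$ on $U$. On the closure of $X\setminus U$, $G'=0$
and so $V^TH'V=F>0$. By Lemma~\ref{lem:strict}(i), both strict
inequalities remain valid for some vector $q$ of Puiseux forms of
degree $d-2l$. Fix this $q$ and set
\begin{align*}
R:={}&\ell^{2d-4l}\big(|V|^2\mathrm{Id}-VV^T\big)\\
&+\sum_\gamma\ell^{2d-2l-2\deg h_\gamma}h_\gamma^2\,\mathrm{Id}.
\end{align*}
Then $R\succeq0$ on $\Delta$. If $R(u)v=0$ with $v\ne0$, then
$u\in X$, and either $u\in U$ or $v$ is parallel to $V(u)$. In both
cases $v^TH'(u)v>0$. By compactness, $H'+\lambda R\succ0$ on $\Delta$
for a large constant $\lambda$.

Define $G_k'$, $H_k'$ and $R_k$ by the same formulas at $r_k$, with
the same $q$. Since $V_k^TR_kV_k=0$ on $K_k$,
\begin{align*}
F=|G_k'|^2+V_k^T(H_k'+\lambda R_k)V_k\quad\mbox{on }K_k.
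\end{align*}
By Lemma~\ref{lem:strict}(ii), for large $k$ the right side is a sum
of squares with one common denominator for the exponents. Substituting
$u_a=(w_{k,a}x^a)^{1/(2d)}$ shows that these $f_k$ are SOS at one
level.
\end{proof}
\vspace{0.1in}

The next theorem replaces the rank assumption by conditions on the
support and the signs.

\vspace{0.1in}
\begin{theorem}
\label{thm:generic}
Let $n\ge2$.
\begin{enumerate}
\item[(a)] If $A$ is in general position and $|N|\le2$, then $P(A,N)$
  has an exact LMI.
\item[(b)] If $A$ is in general position, and either $t\le n+4$ or
  $(n,t)=(2,7)$, then $P(A)$ has an exact LMI.
\item[(c)] If $t\le n+8$, there is a nonzero polynomial $D$ in the
  $nt$ coordinates of $A$ such that $P(A)$ has an exact LMI whenever
  $D(A)\ne0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $A$ be in general position, and let $f\ne0$ in $P(A)$ have a zero.
Scale the zero to $\mathbf 1$. Then $\sum f_a(1,a)=0$, so $f$ has
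$s\ge n+2$ terms. Its Hessian in logarithmic coordinates is
$\sum f_a(a-b)(a-b)^T$ for any $b\in\R^n$.

(a) Take $b\in N$. On the directions orthogonal to $N-b$, only
positive terms contribute to the Hessian. The exponents of $f$ span
$\R^n$ affinely, so the Hessian is positive definite on this subspace.
Its dimension is at least $n-1$, and Theorem~\ref{thm:rank} applies.

(b) Let $t\le n+4$. Each $f\in P(A)$ either lies in one of the finitely
many cones in (a) or is covered by Theorem~\ref{thm:known}(ii). A
common level gives the result. Next let $(n,t)=(2,7)$ and suppose the
Hessian vanishes. Since $f\ge0$, its third derivatives also vanish.
Thus $\sum f_aq(a)=0$ for every cubic $q$. Any six points of $A$ lie
on three lines that miss the seventh. Taking their product as $q$
gives $f=0$, a contradiction.

(c) Suppose the Hessian has independent null vectors $v_1,v_2$. Write
each of the $s$ exponents of $f$ as $a=(p_a,r_a)$, where
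$p_a=(v_1^Ta,v_2^Ta)$ and $r_a\in\R^{n-2}$ lists complementary
coordinates. On the null plane $f$ vanishes to fourth order. Hence
\begin{align}
\label{eq:c1}
\sum_af_a\,q(p_a)&=0\qquad(\deg q\le3),\\
\label{eq:c2}
\sum_af_a\,q(p_a)\,r_a&=0\qquad(\deg q\le1).
\end{align}
These are $10+3(n-2)=3n+4$ equations in the $s(n+1)$ unknowns
$(f_a,p_a,r_a)$.

Their differentials are independent at any solution in general
position with all $f_a\ne0$. Indeed, the $p_a$ are not collinear, so
(\ref{eq:c2}) has full rank in the variables $r_a$. These variables do
not occur in (\ref{eq:c1}). A dependency among the differentials of
(\ref{eq:c1}) is a nonzero cubic that is singular at every $p_a$. The
singular points of a plane cubic are collinear or number at most
three, so the $p_a$ would take exactly three values. Let $q$ be affine,
equal to $1$ at one value and $0$ at the other two. Then
(\ref{eq:c1}) and (\ref{eq:c2}) give an affine dependency among the
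points with that value of $p_a$. This contradicts general position.

For a fixed null plane, the solutions therefore have dimension at most
$s(n+1)-3n-4$. The plane has $2(n-2)$ parameters, and scaling $f$ does
not change the exponents. Thus the exponents lie in a semialgebraic
set of dimension at most
\begin{align*}
s(n+1)-3n-4+2(n-2)-1=sn+(s-n-9).
\end{align*}
This is less than $sn$ for $s\le n+8$, so a nonzero polynomial vanishes
on the set. Let $D$ be the product of these polynomials over all
subsets of at least $n+2$ points, multiplied by the determinants that
express general position. If $D(A)\ne0$ then Theorem~\ref{thm:rank}
applies with $N=A$.
\end{proof}

%-------------------------------------------------------
\section{Conclusions}

In three or more variables, $n+3$ is the largest number of terms for
which nonnegativity has an exact LMI on every support. With one more
term there are nonnegative polynomials that are not SOS after any
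power substitution. Exactness is recovered for $n+4$ terms in general
position, and for up to $n+8$ terms on almost every support. The
second bound is not claimed to be sharp, and the proof gives no
estimate of the level. In two variables, the supports with six or
seven points that contain three collinear points are not settled here.
Neither is the cone of copositive ternary cubics.

%-------------------------------------------------------
\end{document}
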